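# Battery Swapping Assignment under Periodic Demand: Overtaking Makes Stability Undecidable

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A known station assignment rule for electric vehicle (EV) battery swapping solves one bipartite matching problem per time slot. This paper asks whether the rule keeps queues bounded when it is applied repeatedly to deterministic, periodic requests and battery supply. Suppose first that no EV can overtake one dispatched before it, as is the case when trips take at most two slots. With lexicographic tie-breaking, stability is then independent of the initial stock and decidable in time polynomial in the horizon and the explicitly listed period. If trips may take three slots, stability from a given initial stock is undecidable, even for eight underloaded stations in the Euclidean plane. Indeed, the initial stocks at one station that lead to bounded queues can form any $\Sigma^0_2$ set, such as the primes. Finally, reweighting the dummy batteries of the matching makes the rule stable on every periodic input on which some assignment is stable.**

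## I. Introduction

Battery swapping returns an electric taxi or bus to service within minutes, provided that a charged battery is waiting for it. A fleet operator must therefore spread its EVs over the stations. You, Pang, Chen, Low and Sun [1] do this by minimizing travel cost plus the congestion predicted over a finite horizon, and they solve the problem of one time slot by bipartite matching. In operation that problem is solved again in every slot, and each solution changes the data of the next. We ask whether this feedback loop keeps the queues bounded.

To our knowledge the question has not been studied. The sequel [2] bounds the competitive ratio of an online assignment algorithm, and [3] analyzes a stochastic swapping network under a load balancing policy. For broader classes of systems, stability is known to be undecidable. In [4] the scheduling policy is part of the input. In [5] jobs are routed through a multiclass network with priorities, finite buffers and zero service times. Recently, [6] proved that global asymptotic stability of linear model predictive control is undecidable. None of these results covers the system of [1], in which the rule is fixed, each job visits one station once, and each station is a first-come, first-served queue with unlimited waiting room.

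The answer turns on an effect noted in [1, Remark 1]: a newly assigned EV may arrive ahead of an earlier one and snatch its battery. We prove three results for deterministic periodic inputs.

1. Without overtaking, and with lexicographic tie-breaking, the loop is monotone and its stability can be decided in polynomial time.
2. With overtaking by a single slot, eight stations in the plane can simulate any program, which is encoded in the periodic input. Stability from a given stock is then $\Sigma^0_2$-complete, hence strictly harder than the halting problem. For any horizon of at least three slots, the average congestion cannot be computed within any constant factor.
3. A terminal cost, which preserves the matching structure, gives stability whenever stability is possible.

Section II formulates the problem. Sections III, IV and V prove the three results in turn, and Section VI concludes.

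## II. Problem Formulation

### A. States and the matching rule

Time slots are $t=1,2,\dots$, and the stations are $\mathbb J:=\{1,\dots,J\}$. Station $j$ starts with $n_j^0\ge0$ charged batteries and receives $c_j(t)$ more in slot $t$. As in [1], this supply is exogenous and known. Initially no EV is on the road.

In slot $t$, a finite ordered set $\mathbb I(t)$ of EVs requests service. EV $i$ has a nonempty set $\mathbb J_i$ of stations within its range. Sending it to $j\in\mathbb J_i$ has a rational cost $\alpha_{ij}$, and it then arrives in slot $t+\tau_{ij}-1$. The travel time $\tau_{ij}$ lies in $\{1,\dots,H\}$, where $H$ is the horizon.

The state $n_j(t)$ is $n_j^0$, plus the batteries received, minus the EVs that have arrived at $j$, through slot $t$. The queue at $j$ is $\langle-n_j(t)\rangle^+$, where $\langle y\rangle^+:=\max\{y,0\}$.

Consider an assignment $M$ of $\mathbb I(t)$, with $M(i)\in\mathbb J_i$. Let $n_j^M(s)$ be the state predicted for slot $s$ from the supply, the past assignments and $M$. The *matching rule* chooses $M$ to minimize

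$$\sum_{i\in\mathbb I(t)}\alpha_{iM(i)}+\sum_{j\in\mathbb J}\sum_{s=t}^{t+H-1}\langle-n_j^M(s)\rangle^+ . \tag{1}$$

Ties go to the lexicographically first $M$. When $H$ equals the largest travel time, (1) is problem (4) of [1].

### B. Stability problem

A run is *stable* if its queues are bounded over time. Its *average congestion* is

$$W:=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_{j\in\mathbb J}\langle-n_j(t)\rangle^+ .$$

A *timetable* is an input whose requests and supply repeat with some period $p$. To measure running time, we list the slots, EVs and batteries of one period individually and write $H$ in unary. The bipartite graph of [1] likewise has one vertex per EV and per battery.

A timetable is *underloaded* if the EVs of some whole number of periods can be assigned, within range, so that every station gets strictly fewer EVs than batteries. Repeating such an assignment eventually eliminates all waiting.

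The *backlog* $x_j(t)$ is the number of EVs assigned to $j$ through slot $t$, minus $n_j^0+\sum_{s\le t}c_j(s)$. It exceeds $-n_j(t)$ by the number of EVs on the road to $j$. Hence a run of a timetable is stable if and only if its backlogs are bounded above.

**Definition 1:** An input is *overtaking-free* if $t+\tau_{ij}\le t'+\tau_{i'j}$ whenever $t<t'$, $i\in\mathbb I(t)$, $i'\in\mathbb I(t')$ and $j\in\mathbb J_i\cap\mathbb J_{i'}$.

Every input with travel times at most 2 is overtaking-free.

## III. Polynomial-Time Solution Without Overtaking

**Theorem 1:** Apply the matching rule to an overtaking-free input.

(a) The runs from initial stocks $n^0$ and $\hat n^0$ satisfy $\|x(t)-\hat x(t)\|_1\le\|n^0-\hat n^0\|_1$ for all $t$.

(b) For a timetable, one can compute in polynomial time a vector $\gamma\in\mathbb Z^J$ such that $x(kp)-k\gamma$ is bounded in $k$ for every initial stock. The run is stable if and only if $\gamma\le0$.

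(c) For a timetable and an initial stock, $W$ is computable.

The proof has two steps. The first uses the path argument of network flow sensitivity analysis [7] to show that each slot acts by a monotone, nonexpansive map (cf. [8]). The second finds an invariant half-line, in the spirit of [9], by Tarski iteration [10].

### A. Reformulation as a monotone map

Fix a slot $t$. For $1\le k\le H$, let $\sigma_{jk}:=\sum_{s=t}^{t+k-1}c_j(s)$, and let $N_{jk}(M)$ count the EVs with $M(i)=j$ and $\tau_{ij}\le k$. For $x\in\mathbb Z^J$ define

$$f_t(x,M):=\sum_i\alpha_{iM(i)}+\sum_j\sum_{k=1}^H\langle x_j+N_{jk}(M)-\sigma_{jk}\rangle^+ . \tag{2}$$

Take $x=x(t-1)$, and compare the terms of (1) and (2) for station $j$ and slot $t+k-1$. If no EV of $\mathbb I(t)$ can reach $j$ by that slot, neither term depends on $M$. Otherwise, by Definition 1, all EVs previously assigned to $j$ have arrived by then, and the two terms are equal.

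Thus (1) and (2) have the same minimizers. Writing $M_x$ for the lexicographically first minimizer of (2), we obtain $x(t)=\Phi_t(x(t-1))$, where

$$\Phi_t(x)_j:=x_j+N_{jH}(M_x)-c_j(t).$$

**Lemma 1:** For every $x\in\mathbb Z^J$ and every unit vector $e_h$, there is a station $h'$ with $\Phi_t(x+e_h)=\Phi_t(x)+e_{h'}$.

*Proof:* Number the EVs $1,2,\dots$ and add $\varepsilon j(J+1)^{-i}$ to $\alpha_{ij}$. For small $\varepsilon>0$, this makes $M_x$ and $M_{x+e_h}$ the unique minimizers of their problems.

Build a network with a node for each EV, a node for each pair $(j,k)$, and a sink, which also plays the role of every $(j,H+1)$.

- EV $i$ supplies one unit, and node $(j,1)$ supplies $x_j$ units.
- For $j\in\mathbb J_i$, the arc $i\to(j,\tau_{ij})$ carries 0 or 1 at unit cost $\alpha_{ij}$.
- The arc $(j,k)\to(j,k+1)$ carries any integer $g$, possibly negative, at the convex cost $\langle g-\sigma_{jk}\rangle^+$.

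Integer flows correspond to assignments, and their cost is (2). The flow from $(j,H)$ to the sink is $x_j+N_{jH}(M)$.

Let $\varphi$ and $\varphi'$ be the optimal flows for $x$ and $x+e_h$. Their difference sends one unit from $(h,1)$ to the sink. By flow decomposition, some simple path from $(h,1)$ to the sink uses arcs forward only where $\varphi'>\varphi$ and backward only where $\varphi'<\varphi$. Let $\pi$ be its signed incidence vector.

Then $\varphi+\pi$ is feasible for $x+e_h$, and $\varphi'-\pi$ is feasible for $x$. Convexity on each arc gives

$$\mathrm{cost}(\varphi+\pi)+\mathrm{cost}(\varphi'-\pi)\le\mathrm{cost}(\varphi')+\mathrm{cost}(\varphi).$$

Both new flows are therefore optimal, and uniqueness gives $\varphi'=\varphi+\pi$. The path contains exactly one arc incident to the sink, and it uses that arc forward. ∎

Any two integer vectors are joined by a shortest sequence of unit steps. Hence $\Phi_t$ preserves the coordinatewise order and does not increase $\ell_1$ distances. This proves (a).

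### B. Reduction to a fixed point

Let $\Psi:=\Phi_p\circ\dots\circ\Phi_1$. Let $K$ be one more than the total number of EVs and batteries in slots $1,\dots,p+H$, and let $\chi$ clip each coordinate to $[-K,K]$.

If a period starts with $x_j\ge K$, then throughout that period all arguments of $\langle\cdot\rangle^+$ for station $j$ in (2) are positive, whatever the assignments. If it starts with $x_j\le-K$, they are all negative. In either case, clipping $x_j$ changes (2) by a constant independent of $M$. By induction over the slots, the period has the same decisions from $x$ as from $\chi(x)$, so

$$\Psi(x)-x=\Psi(\chi(x))-\chi(x). \tag{3}$$

The map $\chi\circ\Psi$ is monotone on $\{-K,\dots,K\}^J$. Its iterates from $(-K,\dots,-K)$ are nondecreasing and reach a fixed point $x^*$ within $2KJ$ steps. Each step solves $p$ problems of the form (2). These take polynomial time by the matching reduction of [1], with ties resolved by fixing the EVs one at a time.

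Put $\gamma:=\Psi(x^*)-x^*$. Since $\chi(x^*+\gamma)=x^*$, we have $\gamma_j>0$ only if $x_j^*=K$, and $\gamma_j<0$ only if $x_j^*=-K$. Hence $\chi(x^*+k\gamma)=x^*$ for all $k\ge0$, and (3) gives $\Psi^k(x^*)=x^*+k\gamma$. By nonexpansiveness,

$$\|x(kp)-x^*-k\gamma\|_1\le\|x(0)-x^*\|_1=:\beta .$$

This proves (b).

For $k\ge\beta$, each coordinate of $x(kp)$ with $\gamma_j\ne0$ is clipped to $x_j^*$. The other coordinates then determine the decisions, and they range over a finite set. The decisions are thus eventually periodic, and simulation finds the cycle. If some $\gamma_j>0$, then $W=\infty$. Otherwise the stations with $\gamma_j<0$ eventually have no queue, and $W$ is the average over the cycle at the remaining stations. This proves (c) and completes the proof of Theorem 1.

## IV. Undecidability With Overtaking

Call a timetable *Euclidean* if stations and EVs are points in the plane, $\mathbb J_i$ consists of all stations within a given distance of EV $i$, the cost $\alpha_{ij}$ is the distance, and $\tau_{ij}=\lceil\alpha_{ij}\rceil$.

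A set $E$ of nonnegative integers is $\Sigma_2^0$ if $E=\{n:\exists a\,\forall b\ R(n,a,b)\}$ for some decidable relation $R$.

**Theorem 2:** Let $H\ge3$ and let $E$ be a $\Sigma^0_2$ set. There is an underloaded Euclidean timetable with eight stations, at most two requests per slot and largest travel time 3, with the following property. If one designated station starts with $n$ batteries and the others start empty, then the matching rule is stable if and only if $n\in E$. No ties occur in these runs.

Stability asserts that some bound holds at all times, so it is itself a $\Sigma_2^0$ property. Theorem 2 therefore describes exactly which sets can occur, and it shows that stability is $\Sigma^0_2$-complete for one fixed timetable. The case $H=3$ is the rule of [1] without any change. By Theorem 1, the travel time 3 cannot be lowered to 2.

As in [4], [5], we reduce from counter machines. The new ingredient is a four-slot test built from a snatched battery.

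### A. Stations and EVs

Place station $S$ at the origin and station $O$ at $(3,0)$. Place $F,P,C_0,C_1,C_2,D$ on the circle of radius 1.5 about $S$, at angles $0^\circ,36^\circ,72^\circ,108^\circ,144^\circ,180^\circ$. We call $F,P,C_0,C_1,C_2$ *registers*, and we use the name of a register also for its state. The designated station is $C_0$.

We use the following EVs, where $X$ is any station on the circle. The range of each EV is the larger of its two listed distances.

| EV | Position | Distances | Travel times |
|---|---|---|---|
| $u_X$ | on segment $SX$ | 0.8 to $S$, 0.7 to $X$ | 1, 1 |
| $v$ | below the horizontal axis | 2.5 to $S$, 2.6 to $D$ | 3, 3 |
| $w_X$ | on segment $SX$ | 0.1 to $S$, 1.4 to $X$ | 1, 2 |
| $z_X$ | on segment $SX$ | 0.7 to $S$, 0.8 to $X$ | 1, 1 |
| $o$ | $(2.3,0)$ | 0.8 to $F$, 0.7 to $O$ | 1, 1 |

Each EV reaches only its two listed stations. For $w_X$, $z_X$ and $o$, the listed circle station is the unique nearest point of the circle. For $u_X$, the other circle stations are at distance at least $1.5\sin36^\circ>0.8$. Both coordinates of $v$ are negative (the first is $-0.58$), so $D$ is its unique nearest circle station. Finally, $O$ is out of range except for $o$, and $S$ is out of range for $o$.

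### B. A test by snatching

Call the system *clean* if no EV is on the road, $S$ has state 0, and $D$ and all registers have nonnegative states. The state of $O$ is unrestricted.

Let $A$ and $B$ be registers, and let $Y$ be a register or $D$. They need not be distinct. The *test block* $T(A,B,Y)$ consists of four slots.

| Slot | Batteries received | Requests |
|---|---|---|
| 1 | one at $S$, two at $D$ | $u_A$, $v$ |
| 2 | one at $B$ | $w_B$ |
| 3 | none | none |
| 4 | one at $S$ | $z_Y$ |

**Lemma 2:** Let $H\ge3$, and start $T(A,B,Y)$ from a clean system.

(a) If $A=0$, the registers end unchanged and no EV of the block waits.

(b) If $A>0$, one unit moves from $A$ to $B$ and then one unit is removed from $Y$, provided that this leaves no register negative. Exactly one EV of the block waits, for one slot.

In both cases the minimizers are unique, the system ends clean, and the state of $D$ rises by at least one.

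*Proof:* We omit the terms of (1) for $O$, which do not depend on the decisions in the block.

*Slot 1.* Let $\delta$ be the congestion caused by sending $u_A$ to $A$. Then $\delta=0$ in case (b) and $\delta\ge1$ in case (a). The four assignments of $(u_A,v)$ cost

$$(A,S):3.2+\delta,\qquad(A,D):3.3+\delta,\qquad(S,D):3.4,\qquad(S,S):4.3 .$$

The last figure includes the wait of $v$ in slot 3. So the rule picks $(S,D)$ in case (a) and $(A,S)$ in case (b). Either way $S$ has been assigned one EV, but only in case (b) is its battery still there in slot 2.

*Slot 2.* Station $B$ has just received a battery, so sending $w_B$ there costs 1.4.

In case (a), $w_B$ would wait at $S$ in slots 2 and 3, at total cost 2.1. It therefore goes to $B$ and uses up the new battery.

In case (b), $w_B$ can snatch the battery at $S$, which makes $v$ wait in slot 3 only. This costs 1.1, so $w_B$ goes to $S$, and $B$ keeps its new battery.

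*Slot 4.* In case (a), the second battery at $S$ is free, and $z_Y$ takes it at cost $0.7<0.8$.

In case (b), that battery goes to $v$, so sending $z_Y$ to $S$ costs at least 1.7. Station $Y$ has a battery, either by the proviso or because $Y=D$. Hence $z_Y$ goes to $Y$ at cost 0.8.

Batteries received after slot 4 affect none of these comparisons. By the end of slot 4 every EV has arrived. Station $S$ has received two batteries and two EVs, and $D$ has received two batteries and at most one EV. ∎

We now have three commands that preserve cleanness.

- $\mathrm{inc}(X)$ is a single slot in which $X$ receives a battery and nothing else happens.
- $\mathrm{mov}(A,B):=T(A,B,D)$ moves one unit from $A$ to $B$ if $A>0$.
- $\mathrm{dec}(A,Y):=T(A,A,Y)$ lowers $Y$ by one if $A>0$, and changes no other register. It may be used whenever the result is nonnegative.

*Remark 1:* In $\mathrm{dec}(A,Y)$ with $A\ne Y$, one extra battery at $A$ causes $Y$ to lose a battery, and the extra battery survives to do so again. Theorem 1(a) rules this out when there is no overtaking.

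### C. Reduction from counter machines

A *three-counter machine* has labels $0,\dots,m-1$ and nonnegative counters $C_0,C_1,C_2$. It starts at label 0. At label $\ell$ it reads the code

$$\kappa:=\ell+m\sum_{r=0}^2 2^r\,1(C_r=0)\in\{0,\dots,L-1\},\qquad L:=8m .$$

The code determines the next label $\lambda(\kappa)$ and a change of at most one counter by $\pm1$. A counter that the code shows to be zero is never lowered.

We use two theorems of Minsky [11, Chs. 11 and 14]. Machines with finitely many counters compute all partial recursive functions. Moreover, any finite number of counters can be simulated by two, which store them as exponents of primes.

**The machine.** It first moves its input $n$ from $C_0$ to work counters, all of which are simulated by $C_1$ and $C_2$. For $a=0,1,2,\dots$ in turn, it then searches for a $b$ such that $R(n,a,b)$ fails. On finding one, it adds $a$ to $C_0$ and enters label 1. There it lowers $C_0$ in each step, staying at label 1 until $C_0=0$, and then it proceeds to $a+1$.

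If $n\in E$, some search never ends, and label 1 is visited finitely often. If $n\notin E$, the machine spends arbitrarily many consecutive steps at label 1. We also include an unreachable label 2 that loops without changing any counter.

**The alarm block.** This block consists of $H$ slots with no supply and one request, by $o$ in the first slot. Sending $o$ to $O$ adds $0.7$ to (1), plus $H$ if $O$ has no battery. Sending it to $F$ adds $0.8$, plus $H$ if $F$ has no battery. So $o$ goes to $F$ exactly when $F$ has a battery and $O$ has none. There is no tie, and cleanness is preserved.

**One machine step.** The following fixed sequence of blocks is called STEP. It starts with $P=\ell$ and $F=0$.

First, for $r=0,1,2$, repeat $2^rm$ times the pair $\mathrm{inc}(P)$, $\mathrm{dec}(C_r,P)$. Each pair raises $P$ by $1(C_r=0)$, so afterwards $P=\kappa$.

Then, for $k=0,\dots,L-1$, perform round $k$:

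1. Apply $\mathrm{inc}(F)$, $\mathrm{dec}(P,F)$. If code $k$ prescribes lowering $C_r$, apply $\mathrm{dec}(F,C_r)$. Then apply $\mathrm{dec}(F,F)$.
2. Apply $\mathrm{mov}(P,F)$.
3. If code $k$ prescribes raising $C_r$, apply $\mathrm{inc}(C_r)$, $\mathrm{dec}(F,C_r)$.
4. Repeat $\lambda(k)+L-1-k$ times the pair $\mathrm{inc}(P)$, $\mathrm{dec}(F,P)$.
5. If $k\equiv1\pmod m$, insert an alarm block.
6. Apply $\mathrm{dec}(F,F)$.

The conditions in this list depend only on $k$, so the sequence of blocks is fixed in advance.

Call a round *active* if $P=0$ at its start. In item 1, the first two commands set $F=1$ in an active round and $F=0$ otherwise, and the last command resets $F$ to 0. After item 2 the values are reversed: $F=0$ in an active round and $F=1$ otherwise.

Consequently an inactive round lowers $P$ by one and leaves the counters unchanged. An active round $k$ makes the counter change of code $k$ and sets $P=\lambda(k)+L-1-k$. Every round ends with $F=0$.

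The first active round is therefore round $\kappa$. Each later round $k$ starts with $P=\lambda(\kappa)+L-k\ge1$ and is inactive. STEP thus ends with $P=\lambda(\kappa)$ and with the correct counters.

The proviso of Lemma 2 always holds. The command $\mathrm{dec}(F,C_r)$ in item 1 takes effect only in round $\kappa$, where $C_r>0$. Every other $\mathrm{dec}$ either tests its own target or directly follows an $\mathrm{inc}$ of its target.

Finally, STEP contains one alarm block in an active round if $\ell=1$, and none otherwise. That alarm sends $o$ to $O$. Every other alarm sends $o$ to $O$ exactly when $O$ has a battery.

**The timetable.** One period consists of a slot in which $O$ receives one battery, followed by two copies of STEP. The initial state of Theorem 2 is clean and represents the machine on input $n$. By Lemma 2, no queue outside $O$ ever exceeds one.

The state of $O$ is nonpositive at the end of each period, since any battery there is taken at the first alarm. Let $q$ be the queue at $O$ at the start of a period. If neither of its two machine steps is at label 1, the period ends with queue $\langle q-1\rangle^+$. If both are, it ends with queue at least $q+1$. Hence the queue at $O$ is bounded for $n\in E$ and unbounded for $n\notin E$.

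### D. The timetable is underloaded

Run one period from $P=2$, with all other states zero. The machine idles, so every station other than $D$ gets exactly as many EVs as batteries. Station $D$ has a surplus of at least two.

Draw an arrow $X\to X'$ if some EV assigned to $X$ in this run can also reach $X'$.

- Each register $X$ is tested by some command $\mathrm{dec}(X,\cdot)$, in which it gets $u_X$ or $w_X$. Hence $X\to S$.
- The command $\mathrm{dec}(P,F)$ in round 0 sends $v$ to $S$. Hence $S\to D$.
- The first alarm sends $o$ to $O$. Hence $O\to F$.

So each of the seven stations other than $D$ has a path to $D$. Take seven copies of this assignment, one for each such station. In each copy, reassign one EV along every arrow of that station's path. Over the seven periods, each of these stations now has a surplus of one, and $D$ has a surplus of at least $14-7$. This proves Theorem 2.

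### E. Average congestion

Only the alarm block depends on $H$. A longer horizon therefore does not make the performance of the rule predictable.

**Corollary 1:** Fix integers $H\ge3$ and $\rho\ge1$. No algorithm returns a number in $[W,\rho W]$ for every Euclidean timetable on the above stations, started from empty stocks. This holds even under the promise that no queue ever exceeds one.

*Proof:* Given a two-counter program, take a machine that runs it on $C_1,C_2$ from zero counters and, if it halts, sets $C_0=1$ and idles. Delete the alarms from STEP, and let $\nu$ be the number of its test blocks. Let one period be this STEP followed by $\rho\nu+1$ copies of $\mathrm{mov}(C_0,C_0)$, which change no register.

By Lemma 2, no queue exceeds one. If the program never halts, the congestion per period is at most $\nu$. If it halts, the congestion per period is eventually at least $\rho\nu+1$. The estimate would therefore decide the halting problem for two-counter programs, which is impossible [11]. ∎

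## V. A Stable Matching Rule

The alarm block works because (1) charges the same for joining any queue that outlasts the horizon, however long that queue is. To remove this effect, let $q_j:=\langle-n_j^M(t+H-1)\rangle^+$. The *graded rule* minimizes (1) plus

$$\sum_{j\in\mathbb J}\frac{q_j(q_j+1)}2 . \tag{4}$$

This is still a bipartite matching problem. In the graph of [1], an EV that is not served within the horizon is matched to a dummy battery. Add $k$ to the weight of every edge between a real EV and the $k$th dummy battery of a station. For a given $M$, first-come, first-served service minimizes the waiting and also uses the fewest dummy batteries, namely $q_j$ at station $j$. The added weight is then (4).

**Theorem 3:** Consider any input, periodic or not, with $c_j(t)\le\bar c$ and $|\alpha_{ij}-\alpha_{ik}|\le\Delta$ for $j,k\in\mathbb J_i$. Suppose that some assignment, in every interval of slots, dispatches to each station at most $Q\ge0$ more EVs than the station receives batteries. Then under the graded rule, from any initial stock, no queue exceeds

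$$Q+(J-1)\Gamma,\qquad\Gamma:=Q+\Delta+(\bar c+1)H+2 .$$

In particular, the graded rule is stable on every timetable on which some assignment is stable.

Terminal costs [12] and quadratic queue penalties [13] are classical stabilizing devices. The proof adapts the subset invariant used for adversarial load balancing in [14].

*Proof:* All EVs assigned through slot $t$ arrive by slot $t+H-1$. Hence the chosen assignment satisfies $x_j(t)-\bar cH\le q_j\le\langle x_j(t)\rangle^+$.

Suppose the rule sends an EV to $j$ although $k\ne j$ is in range. Moving it to $k$ would save at least $q_j$ and add at most $\Delta+H+q_k+1$. Optimality gives

$$x_j(t)\le\langle x_k(t)\rangle^++\Gamma-Q-1. \tag{5}$$

Let the assignment in the hypothesis send $r_j(t)$ EVs of $\mathbb I(t)$ to $j$. Define $\xi_j(0):=0$ and $\xi_j(t):=\langle\xi_j(t-1)+r_j(t)-c_j(t)\rangle^+$, so that $0\le\xi_j(t)\le Q$. Put $y:=x-\xi$. We claim that for all $t$ and all $U\subseteq\mathbb J$,

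$$\sum_{j\in U}y_j(t)\le\Gamma\sum_{l=1}^{|U|}(J-l). \tag{6}$$

This holds at $t=0$, where $y\le0$. Suppose it first fails in slot $t$, and choose $U$ with the largest violation. The left side of (6) rose in this slot, and $\xi_j(t)-\xi_j(t-1)\ge r_j(t)-c_j(t)$. So the rule sent more EVs into $U$ than the reference assignment did. Some EV was therefore sent to $j\in U$ although a station $k\notin U$ was in range.

Comparing $U$ with $U\setminus\{j\}$ and with $U\cup\{k\}$ gives

$$y_j(t)\ge\Gamma(J-|U|),\qquad y_k(t)\le\Gamma(J-|U|-1).$$

Since $|U|\le J-1$, it follows that $x_j(t)\ge\langle x_k(t)\rangle^++\Gamma-Q$, contrary to (5). This proves (6). Taking $U=\{j\}$ yields $-n_j(t)\le x_j(t)\le Q+(J-1)\Gamma$.

Now suppose some assignment is stable on a timetable. For every $U\subseteq\mathbb J$, the EVs of one period with $\mathbb J_i\subseteq U$ cannot outnumber the batteries that $U$ receives in one period. By Hall's theorem, the EVs of a period can be matched, within range, to the batteries of a period. Repeating this assignment satisfies the hypothesis with $Q$ equal to the number of EVs per period. ∎

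*Remark 2:* The term (4) is nonnegative, and outside $O$ it vanishes for every assignment selected in the proof of Lemma 2. Corollary 1 therefore holds for the graded rule as well. Grading bounds the queues, but their average remains uncomputable.

## VI. Conclusion

We have studied the matching rule of [1] as a feedback policy for deterministic periodic inputs. Without overtaking, and with lexicographic ties, its stability reduces to polynomially many matchings. With trips of three slots, stability from a given stock is undecidable on eight stations. Grading the dummy batteries restores stability whenever it is attainable.

Our construction relies on a long and exactly repeated timetable. We leave open whether undecidability persists when all slots have the same input, or when requests are random, as it does for signed Hawkes processes [15].

## References

[1] P. You, J. Z. F. Pang, M. Chen, S. H. Low, and Y. Sun, "Battery swapping assignment for electric vehicles: A bipartite matching approach," in *Proc. IEEE Conference on Decision and Control (CDC)*, 2017.

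[2] P. You, J. Z. F. Pang, and S. H. Low, "Online station assignment for electric vehicle battery swapping," *IEEE Transactions on Intelligent Transportation Systems*, 2022.

[3] F. Sloothaak, J. R. Cruise, S. Shneer, M. Vlasiou, and B. Zwart, "Complete resource pooling of a load balancing policy for a network of battery swapping stations," *arXiv:1902.04392*, 2019.

[4] D. Gamarnik, "On deciding stability of constrained homogeneous random walks and queueing systems," *Mathematics of Operations Research*, vol. 27, pp. 272–293, 2002.

[5] D. Gamarnik and D. Katz, "On deciding stability of multiclass queueing networks under buffer priority scheduling policies," *Annals of Applied Probability*, vol. 19, pp. 2008–2037, 2009.

[6] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," *arXiv:2609.09930*, 2026.

[7] F. Granot and A. F. Veinott, Jr., "Substitutes, complements and ripples in network flows," *Mathematics of Operations Research*, vol. 10, 1985.

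[8] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proceedings of the American Mathematical Society*, vol. 78, 1980.

[9] E. Kohlberg, "Invariant half-lines of nonexpansive piecewise-linear transformations," *Mathematics of Operations Research*, vol. 5, 1980.

[10] A. Tarski, "A lattice-theoretical fixpoint theorem and its applications," *Pacific Journal of Mathematics*, vol. 5, 1955.

[11] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[12] D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, "Constrained model predictive control: Stability and optimality," *Automatica*, vol. 36, 2000.

[13] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Transactions on Automatic Control*, vol. 37, 1992.

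[14] E. Anshelevich, D. Kempe, and J. Kleinberg, "Stability of load balancing algorithms in dynamic adversarial systems," *SIAM Journal on Computing*, vol. 37, 2008.

[15] B. Baeumer and C. Kresin, "Undecidability of stationarity for signed ReLU Hawkes processes," *arXiv:2612.04766*, 2026.
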